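# Ensembles of Small Interpolators and the Limits of Implicit Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridgeless kernel interpolators fitted on samples of a Determinantal Point Process (DPP) average exactly to Kernel Ridge Regression. The samples have mean size $d$, the effective dimension, but every size can occur. We determine how much of this identity any subset distribution can retain when the size is constrained. If the size must lie within $t$ of $d$, the minimax relative bias is $\Theta(t^{-2})$. If it must only be at most $d+t$, the minimax bias over complex Hermitian kernels is $\Theta(t^{-3})$. Both rates hold for $d\ge 20t^2$ and are attained by mixtures of kDPPs. If negative weights are allowed, the minimax bias with at most $k>d$ points is exactly $(d/(2k-d))^k$, which is exponentially small in $k-d$.

## 1 Introduction

Determinantal sampling can take the place of an explicit penalty: the mean of the interpolators fitted on DPP samples is the Kernel Ridge Regression (KRR) predictor of the full dataset [FSS20, MDK20]. Schreurs, Fanuel and Suykens [SFS20] built an ensemble method on this identity. To control the size of each interpolation problem, they used kDPPs. They computed the resulting mean, bounded it from below by a regularized inverse, and asked whether their bounds could be improved.

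Several related results are known. The inclusion probabilities of a kDPP approach those of the matched DPP when the variance of the DPP size diverges [BAT19]. Size constraints can also be handled through concentration of the DPP size [DKM20], an argument which needs a margin of order $\sqrt d$ in the worst case. Rhee [Rhe26] obtained exact unbiasedness for linear ridge regression at any fixed size above $d$, by adding a calibrated matrix penalty to each subproblem. Liu and Schäfer [LS26] reduced the bias of sketched ridge regression by signed combinations of sketch sizes. The members of the last two ensembles are explicitly regularized. For interpolators, we know of no earlier lower bound on the bias that covers arbitrary subset distributions.

We prove such lower bounds, together with matching constructions. The last column below gives the margin $t$ needed for bias $\varepsilon$ when $d$ is large.

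| Subset sizes | Weights | Minimax bias | Margin |
|---|---|---|---|
| in $[d-t,d+t]$ | nonnegative | $\Theta(t^{-2})$ | $\Theta(\varepsilon^{-1/2})$ |
| at most $d+t$ | nonnegative | $\Theta(t^{-3})$ | $\Theta(\varepsilon^{-1/3})$ |
| at most $k=d+t$ | real | $(d/(2k-d))^k$ | $\frac12\log(1/\varepsilon)+O(1)$ |

All upper bounds hold for real and complex kernels. The first and third lower bounds use real kernels. The second uses a complex kernel, and for real kernels we prove it only for mixtures of kDPPs.

**Ridgeless Kernel Regression.** Let $K\succ0$ be an $n\times n$ Gram matrix, real symmetric or complex Hermitian. For $\mathcal C\subseteq[n]$, let $C$ consist of the corresponding columns of the identity, and put
$$A_{\mathcal C}=CK_{\mathcal C\mathcal C}^{-1}C^\top,\qquad A_\emptyset=0 .$$
Given labels $\mathbf y$, the minimum norm interpolator on $\mathcal C$ has coefficient vector $A_{\mathcal C}\mathbf y$, while KRR has coefficient vector $(K+\alpha\mathbb I)^{-1}\mathbf y$. Replacing $K$ by $K/\alpha$, we take $\alpha=1$ and write
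$$G=(K+\mathbb I)^{-1},\qquad d=d(K)=\operatorname{Tr}(KG).$$
Since $K^{1/2}A_{\mathcal C}K^{1/2}$ is an orthogonal projector of rank $|\mathcal C|$, we have $0\preceq A_{\mathcal C}\preceq K^{-1}$ and $\operatorname{Tr}(KA_{\mathcal C})=|\mathcal C|$. We also use, for $n\ge2$, that
$$K\text{ tridiagonal and }\mathcal C\ne[n]\quad\Longrightarrow\quad (A_{\mathcal C})_{1n}=0. \tag{1}$$
Indeed, either an endpoint is missing, or the two endpoints lie in different diagonal blocks of $K_{\mathcal C\mathcal C}$.

**Ensembles and their bias.** An *ensemble* is a family of real weights $w_{\mathcal C}$ with sum one. It is a *sampler* if the weights are nonnegative. The weights may depend on $K$ in any way, and size constraints refer to the sets of nonzero weight. With $A(w)=\sum_{\mathcal C}w_{\mathcal C}A_{\mathcal C}$, let $\operatorname{bias}(w)$ be the least $\varepsilon$ such that
$$(1-\varepsilon)G\preceq A(w)\preceq(1+\varepsilon)G .$$
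For a sampler, this is the error left after averaging infinitely many independent draws. For all vectors $\mathbf u,\mathbf v$, the definition implies
$$|\mathbf u^*(A(w)-G)\mathbf v|\le\varepsilon\sqrt{\mathbf u^*G\mathbf u\;\mathbf v^*G\mathbf v},\qquad \Big|\sum_{\mathcal C}w_{\mathcal C}|\mathcal C|-d\Big|\le\varepsilon d. \tag{2}$$

**Determinantal Point Processes.** The process $\mathrm{DPP}(K)$ draws $\mathcal C$ with probability proportional to $\det K_{\mathcal C\mathcal C}$. Conditioning on $|\mathcal C|=j$ gives $j\mathrm{DPP}(K)$. Write $K=\sum_\ell\lambda_\ell\mathbf v_\ell\mathbf v_\ell^*$. The size of a DPP sample has the law of a sum $N$ of independent Bernoulli variables with means $p_\ell=\lambda_\ell/(1+\lambda_\ell)$. Let $N_\ell$ be this sum without its $\ell$-th term. Then
$$\mathbb EN=d,\qquad V:=\operatorname{Var}N\le\min(d,n-d),\qquad |\mathbb E(N-d)^3|\le V .$$
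Bernstein's inequality gives $\Pr(|N-d|\ge x)\le2\exp(-x^2/(2V+2x/3))$, and hence $\mathbb E|N-d|^r\lesssim_r V^{r/2}$ for $V\ge1$.

Throughout, $\lesssim$ hides absolute constants, $\lesssim_r$ hides constants depending only on $r$, and $t_0$ is a sufficiently large absolute constant.

## 2 Main results

### 2.1 Mixtures of kDPPs and implicit regularization

Corollary 1 of [SFS20] can be written as
$$\mathbb E_{\mathcal C\sim j\mathrm{DPP}(K)}[A_{\mathcal C}]=\sum_{\ell=1}^n\frac{e_{j-1}(\boldsymbol\lambda_{\hat\ell})}{e_j(\boldsymbol\lambda)}\mathbf v_\ell\mathbf v_\ell^*, \tag{3}$$
where $e_j$ is the elementary symmetric polynomial, $e_{-1}=0$, and $\boldsymbol\lambda_{\hat\ell}$ omits $\lambda_\ell$. It also holds for Hermitian matrices, as one sees by differentiating $\sum_{|\mathcal C|=j}\det K_{\mathcal C\mathcal C}=e_j(\boldsymbol\lambda)$ with respect to $K$.

Call an ensemble *determinantal* if it has the form $w=\sum_{j=0}^n a_j\cdot j\mathrm{DPP}(K)$. It is a *mixture of kDPPs* if all $a_j\ge0$. By (3),
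$$\operatorname{bias}(w)=\max_\ell\Big|\sum_ja_j\psi_\ell(j)-1\Big|,\qquad \psi_\ell(j)=\frac{\Pr(N_\ell+1=j)}{\Pr(N=j)} . \tag{4}$$
This depends only on the spectrum of $K$. The choice $a_j=\Pr(N=j)$ recovers the unbiasedness of the DPP. When $V$ is small, it is enough to truncate this choice.

**Lemma 1.** *If $t\ge t_0$ and $V\le t^{3/2}$, then the DPP conditioned on $\big||\mathcal C|-d\big|\le t$ has bias $\lesssim\exp(-\sqrt t/4)$.*

*Proof.* The sum in (4) equals $\Pr(|N_\ell+1-d|\le t)/\Pr(|N-d|\le t)$. Since $N_\ell+1-N\in\{0,1\}$, both probabilities are at least $\Pr(|N-d|\le t-1)$. Bernstein's inequality completes the proof. ∎

When $V$ is large, we instead match a few moments of $N$. The proof uses the saddlepoint method, as in [BAT19], but at complex values of the size.

**Lemma 2 (Moment matching).** *There are absolute constants $\gamma\in(0,1)$ and $V_0$ with the following property. Let $V\ge V_0$ and $r\ge1$, and let $w$ be a determinantal ensemble with $a_j=0$ for $|j-d|>\gamma V$. Then*
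$$\operatorname{bias}(w)\lesssim_r\sum_{i=1}^r\frac{\big|\sum_ja_j(j-d)^i-\mathbb E(N-d)^i\big|}{V^i}+\sum_j|a_j|\Big(\frac{\sqrt V+|j-d|}{V}\Big)^{r+1}.$$

*Proof.* Fix $\ell$. We first approximate $\psi_\ell$ by a bounded analytic function. For complex $|\zeta|\le1/2$, put
$$\kappa(\zeta)=\sum_i\log(1-p_i+p_i\mathrm e^\zeta)-d\zeta,\qquad f(\zeta)=\frac{\mathrm e^\zeta}{1-p_\ell+p_\ell\mathrm e^\zeta}.$$
We have $\kappa(0)=\kappa'(0)=0$ and
$$\kappa''(\zeta)=\sum_i\frac{p_i(1-p_i)\mathrm e^\zeta}{(1-p_i+p_i\mathrm e^\zeta)^2}.$$
Hence there is an absolute $\theta_0\in(0,1/4]$ such that $|\kappa''-V|\le V/10$ and $|f|\le2$ on $|\zeta|\le2\theta_0$. Set $\gamma=\theta_0/100$. For $g\in\{1,f\}$, define the entire function
$$I_g(z)=\frac1{\mathrm i}\int_{-\mathrm i\theta_0}^{\mathrm i\theta_0}g(\zeta)\,\mathrm e^{H(\zeta)}\,\mathrm d\zeta,\qquad H(\zeta)=\kappa(\zeta)-z\zeta .$$

Let $|z|\le\gamma V$. The map $\zeta\mapsto\zeta-H'(\zeta)/V$ is a contraction of the disc $|\zeta|\le2\gamma$ into itself, so $H'(\zeta_0)=0$ for some $\zeta_0$ in that disc. On $|\zeta|\le2\theta_0$, Taylor's formula gives
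$$\Big|H(\zeta)-H(\zeta_0)-\frac V2(\zeta-\zeta_0)^2\Big|\le\frac V{20}|\zeta-\zeta_0|^2. \tag{5}$$
Taking $\zeta=0$ shows that $|H(\zeta_0)|\le3\gamma^2V$.

Deform the contour into the polygonal path with vertices $-\mathrm i\theta_0$, $\zeta_0-\mathrm i\theta_0$, $\zeta_0+\mathrm i\theta_0$, $\mathrm i\theta_0$. On the two short segments, (5) gives $\operatorname{Re}(H-H(\zeta_0))\le-V\theta_0^2/3$. On the long segment, it gives
$$\int_{-\theta_0}^{\theta_0}\big|\mathrm e^{H(\zeta_0+\mathrm i\theta)-H(\zeta_0)}-\mathrm e^{-V\theta^2/2}\big|\,\mathrm d\theta\le\int_{\mathbb R}\mathrm e^{-V\theta^2/2}\big(\mathrm e^{V\theta^2/20}-1\big)\mathrm d\theta\le0.06\sqrt{2\pi/V}.$$
Put $S=|\mathrm e^{H(\zeta_0)}|\sqrt{2\pi/V}$. For $V_0$ large, we obtain $|I_1(z)|\ge0.9S$ and $|I_f(z)|\le2.2S$. Thus $\Psi=I_f/I_1$ is analytic and bounded by $3$ on $|z|\le\gamma V$.

Now let $j$ be an integer with $|j-d|\le\gamma V$, so that $0\le j\le n$. Use Fourier inversion, with the bound
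$$|1-p+p\mathrm e^{\mathrm i\theta}|\le\exp(-p(1-p)(1-\cos\theta))$$
on $\theta_0\le|\theta|\le\pi$. It shows that $2\pi\Pr(N=j)$ and $2\pi\Pr(N_\ell+1=j)$ differ from $I_1(j-d)$ and $I_f(j-d)$, respectively, by $O(\mathrm e^{-V\theta_0^2/3})$. Since $|I_1|\gtrsim V^{-1/2}\mathrm e^{-3\gamma^2V}$, it follows that
$$|\psi_\ell(j)-\Psi(j-d)|\lesssim\mathrm e^{-V\theta_0^2/4}.$$

Let $P$ be the Taylor polynomial of $\Psi$ at $0$ of degree $r$. By Cauchy's estimates, its $i$-th coefficient has modulus at most $3(\gamma V)^{-i}$. The maximum principle applied to $(\Psi-P)/z^{r+1}$ then yields
$$|\psi_\ell(j)-P(j-d)|\lesssim_r\Big(\frac{\sqrt V+|j-d|}V\Big)^{r+1}\qquad\text{for }|j-d|\le\gamma V. \tag{6}$$
Outside this range, $|P(j-d)|\lesssim_r(|j-d|/V)^{r+1}$, and
$$\mathbb E[\psi_\ell(N);\,|N-d|>\gamma V]=\Pr(|N_\ell+1-d|>\gamma V)\lesssim_rV^{-(r+1)/2}.$$
As $\mathbb E\psi_\ell(N)=1$, these bounds give $|\mathbb EP(N-d)-1|\lesssim_rV^{-(r+1)/2}$.

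Finally, replace $\psi_\ell(j)$ by $P(j-d)$ and $1$ by $\mathbb EP(N-d)$ in (4). The replacement errors are bounded by the second sum in the statement. What remains is bounded by the first. ∎

**Corollary 1.** *Let $V\ge V_0$, and let $X$ be a real random variable with $\mathbb EX=0$, $\mathbb EX^2=V$ and $|X|\le\gamma V-1$. Round $d+X$ at random to an adjacent integer $J$ with $\mathbb E[J\mid X]=d+X$. Then the mixture $a_j=\Pr(J=j)$ has bias*
$$\lesssim V^{-2}+|\mathbb EX^3|\,V^{-3}+\mathbb EX^4\,V^{-4}.$$

*Proof.* Rounding preserves the mean, changes the second moment by at most $1$, and changes the third by $O(\sqrt V)$. Apply Lemma 2 with $r=3$, and use $|\mathbb E(N-d)^3|\le V$. ∎

### 2.2 Samplers of nearly fixed size

**Theorem 1.** *Let $t\ge t_0$, and consider the constraint $\big||\mathcal C|-d(K)\big|\le t$.*

1. *For every $K$, some mixture of kDPPs satisfying the constraint has bias $\lesssim t^{-2}$.*
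2. *For every $d\ge20t^2$, there is a real $K$ with $d(K)=d$ on which every sampler satisfying the constraint has bias $\gtrsim t^{-2}$.*

Our hard instances have effective dimension of order $t^2$. To reach a larger $d$, we append a block that a sampler with small bias must nearly always select in full.

**Lemma 3 (Padding).** *Consider either the constraint $\big||\mathcal C|-d(K)\big|\le t$ or the constraint $|\mathcal C|\le d(K)+t$. Let $K_0\succeq\mathbb I$ have effective dimension $d_0$. Suppose that every sampler for $K_0$ satisfying the constraint with margin $t+1$ has bias at least $\beta\in(0,1]$.*

*Then, for every $d\ge d_0+2$, there is a $K$ with $d(K)=d$ on which every sampler satisfying the constraint with margin $t$ has bias at least $\beta/10$. If $K_0$ is real, so is $K$.*

*Proof.* Let $m=\lfloor d-d_0\rfloor$ and $R=(\rho^{|i-j|})_{i,j=1}^m$, with $\rho=2^{-1/(m-1)}$. The matrix $K_1=LR^{-1}$ is tridiagonal for $L>0$. Put $G_1=(K_1+\mathbb I)^{-1}$. Then $LG_1\preceq R$, and as $L\to\infty$ we have $LG_1\to R$ and $d(K_1)\uparrow m$. Choose $L$ so large that
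$$L(G_1)_{1m}\ge\tfrac12-\tfrac\beta8,\qquad p:=d-d_0-d(K_1)\in(0,1).$$
Then $K=K_0\oplus K_1\oplus[p/(1-p)]$ has effective dimension $d$.

Suppose that an admissible sampler for $K$ has bias $\varepsilon<\beta/10$. Let $\mathcal E$ be the event that it selects the entire second block. By (1), the corner entry of that block of $A_{\mathcal C}$ is $1/(2L)$ on $\mathcal E$ and zero otherwise. Hence (2) gives $|\Pr(\mathcal E)/2-L(G_1)_{1m}|\le\varepsilon$, and so
$$\Pr(\mathcal E^c)\le2\varepsilon+\beta/4<1 .$$

Let $\mathcal C_0$ be the part of $\mathcal C$ in the first block, and put $Y=(K_0+\mathbb I)^{1/2}A_{\mathcal C_0}(K_0+\mathbb I)^{1/2}$. Then $0\preceq Y\preceq2\mathbb I$ and $\|\mathbb EY-\mathbb I\|\le\varepsilon$. Therefore
$$\|\mathbb E[Y\mid\mathcal E]-\mathbb I\|\le\varepsilon+2\Pr(\mathcal E^c)<\beta .$$
On $\mathcal E$, the numbers $|\mathcal C_0|-d_0$ and $|\mathcal C|-d$ differ by at most one. So the law of $\mathcal C_0$ given $\mathcal E$ is admissible with margin $t+1$ and has bias below $\beta$, a contradiction. ∎

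*Proof of Theorem 1.* For the upper bound, we distinguish three cases.

- If $V\le t^{3/2}$, use Lemma 1.
- If $t^{3/2}<V\le t^2/4$, use Corollary 1 with $X=\pm\sqrt V$ equally likely. Then $|J-d|\le t$, and the bias is $\lesssim V^{-2}\le t^{-3}$.
- If $V>t^2/4$, round $d$ at random to an adjacent integer, preserving the mean. Lemma 2 with $r=1$ gives bias $\lesssim1/V\lesssim t^{-2}$.

For the lower bound, we use a matrix familiar from lower bounds for column selection [DRVW06]. Let $n=\lceil12(t+2)^2\rceil$, $\mathbf v=\mathbf 1/\sqrt n$ and $K_0=\mathbb I+\mathbf v\mathbf v^\top$. Then $d_0=n/2+1/6$ and $\mathbf v^\top G\mathbf v=1/3$. With $x=|\mathcal C|/n$, we have $\mathbf v^\top A_{\mathcal C}\mathbf v=x/(1+x)$, and
$$\frac94\Big(\frac x{1+x}-\frac13\Big)=\Big(x-\frac12\Big)-\frac{(x-1/2)^2}{1+x}.$$
A sampler with margin $t+1$ has $|x-1/2|\le(t+2)/n$. If its bias is $\varepsilon$, taking expectations and using (2) gives
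$$\frac34\varepsilon\ge\frac1{6n}-\varepsilon-\frac{(t+2)^2}{n^2}.$$
Thus $\varepsilon\ge1/(21n)$. Since $d_0+2\le20t^2$, Lemma 3 completes the proof. ∎

**Remark 1 (Fixed size).** Take $t=t_0$. For every large integer $k$, there is a real $K$ with $d(K)=k$ on which every distribution on $k$-subsets has bias above an absolute constant. Hence no replacement for the kDPP can turn the one-sided bound of [SFS20] into a uniform $1+o(1)$ approximation of the matched regularized inverse.

**Remark 2 (Positive kernels).** The matrix $K_0$ is a multiple of a Gaussian Gram matrix on a regular simplex. The padded matrix can also be given positive entries, as assumed in [SFS20]. To do so, conjugate $K_1$ by alternating signs, add a small multiple of $\mathbf 1\mathbf 1^\top$ to $K$, and rescale to restore $d$. The bound persists because the bias is continuous in $K$, uniformly over samplers.

### 2.3 Samplers of bounded size

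A memory limit bounds the size only from above. A sampler can then reproduce the variance of $N$ by occasionally drawing a much smaller subset. This gains one power of $t$, and no other strategy gains more on all Hermitian kernels.

**Theorem 2.** *Let $t\ge t_0$, and consider the constraint $|\mathcal C|\le d(K)+t$.*

1. *For every $K$, some mixture of kDPPs satisfying the constraint has bias $\lesssim t^{-3}$.*
2. *For every $d\ge20t^2$, there is a Hermitian $K$ with $d(K)=d$ on which every sampler satisfying the constraint has bias $\gtrsim t^{-3}$. On any real matrix with the same spectrum, this bound holds for every mixture of kDPPs satisfying the constraint.*

The lower bound needs a kernel for which a small bias also constrains the skewness of the size. Let $\omega=\mathrm e^{2\pi\mathrm i/n}$, let $\mathbf u_j=n^{-1/2}(\omega^{ja})_{a=1}^n$ be the Fourier basis, and define
$$K_0=\sum_{j=0}^{n-1}\mathrm e^{j/n}\mathbf u_j\mathbf u_j^*,\qquad (K_0)_{ab}=\frac{\mathrm e-1}{n(\mathrm e^{1/n}\omega^{a-b}-1)} . \tag{7}$$
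This is a scaled Cauchy matrix. Its classical rank-one displacement structure forces two quadratic forms of $A_{\mathcal C}$ to depend only on $|\mathcal C|$.

**Lemma 4.** *For the matrix (7) and every $\mathcal C\subseteq[n]$,*
$$\mathrm e^{|\mathcal C|/n}=1+(\mathrm e-1)\,\mathbf u_0^*A_{\mathcal C}\mathbf u_0,\qquad \mathrm e^{-|\mathcal C|/n}=1-(\mathrm e-1)\mathrm e^{-1/n}\,\mathbf u_{n-1}^*A_{\mathcal C}\mathbf u_{n-1}.$$

*Proof.* The matrix $Z=\operatorname{diag}(\omega^a)$ maps $\mathbf u_j$ to $\mathbf u_{j+1}$, with indices modulo $n$. Hence
$$\mathrm e^{1/n}ZK_0Z^*=K_0+(\mathrm e-1)\mathbf u_0\mathbf u_0^*,$$
$$\mathrm e^{-1/n}Z^*K_0Z=K_0-(\mathrm e-1)\mathrm e^{-1/n}\mathbf u_{n-1}\mathbf u_{n-1}^* .$$
Conjugation by a diagonal unitary matrix preserves principal minors. Take the minor indexed by $\mathcal C$ in each identity, apply the matrix determinant lemma on the right, and divide by $\det (K_0)_{\mathcal C\mathcal C}$. ∎

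*Proof of Theorem 2.* For $V\le t^2/4$, the mixtures in the proof of Theorem 1 already have bias $\lesssim t^{-3}$. For $V>t^2/4$, put $a=t/2$ and let
$$X=\begin{cases}a&\text{with probability }V/(V+a^2),\\-V/a&\text{with probability }a^2/(V+a^2).\end{cases}$$
Then $\mathbb EX=0$, $\mathbb EX^2=V$ and $|X|\le V/a\le\gamma V-1$. Consequently, $|\mathbb EX^3|\le V^2/a$ and $\mathbb EX^4\le V^3/a^2$. Corollary 1 gives sizes at most $d+t$ and bias
$$\lesssim V^{-2}+(aV)^{-1}+(a^2V)^{-1}\lesssim t^{-3}.$$

For the lower bound, take (7) with $n=\lceil24(t+1)^2\rceil$, and let $d_0$, $N$ and $V=\sigma^2$ refer to this matrix. Its eigenvalues lie in $[1,\mathrm e]$. Hence $d_0\le3n/4$ and $n/6\le\sigma^2\le n/4$, and in particular $t+1\le\sigma/2$.

Consider any sampler with $|\mathcal C|\le d_0+t+1$ and bias $\varepsilon$. The DPP has mean $G$, and $G\preceq\mathbb I/2$. So Lemma 4 and (2) give
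$$|\mathbb E\varphi(|\mathcal C|)-\mathbb E\varphi(N)|\le\varepsilon\qquad\text{for }\varphi(s)\in\{s/n,\ \mathrm e^{s/n},\ \mathrm e^{-s/n}\}. \tag{8}$$
We combine these functions into a test function, as in the classical Chebyshev–Markov moment inequalities:
$$F(s)=\sinh x-x-\frac\sigma{2n}(\cosh x-1),\qquad x=\frac{s-d_0+\sigma}n .$$
This is a linear combination of $1$ and the three functions in (8), with coefficients bounded by an absolute constant. Therefore
$$\mathbb EF(N)-\mathbb EF(|\mathcal C|)\lesssim\varepsilon. \tag{9}$$

We claim that $F(|\mathcal C|)\le0$. The size constraint gives $x\le3\sigma/(2n)$. If $x\le0$, then $\sinh x-x\le0$ and the claim follows. If $x\ge0$, it follows from $\sinh x-x\le\frac x3(\cosh x-1)$, which holds term by term in the power series.

On the other hand, for $s=N$ we have $|x|\le2$ and
$$F(N)=\frac{x^3}6-\frac{\sigma x^2}{4n}+O\Big(|x|^5+\frac{\sigma x^4}n\Big).$$
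Here $\mathbb Ex^2=2\sigma^2/n^2$ and $\mathbb Ex^3=(4\sigma^3+O(n))/n^3$. The remainder has expectation $O(n^{-5/2})$. Thus
$$\mathbb EF(N)=\frac{\sigma^3}{6n^3}+O(n^{-2})\gtrsim n^{-3/2}$$
for $t\ge t_0$, and (9) gives $\varepsilon\gtrsim t^{-3}$.

Since $d_0+2\le20t^2$, Lemma 3 extends the bound to every $d\ge20t^2$. The statement about real matrices follows from (4). ∎

Some lower bound on $d$ is necessary in Theorems 1 and 2, because Lemma 1 applies to every kernel with $d\le t^{3/2}$.

### 2.4 Analogous result for signed weights

The proof of Theorem 2 uses nonnegativity of the weights to pass from $F\le0$ to $\mathbb EF\le0$. Without this requirement, the bias decays exponentially and its worst case can be computed exactly.

**Theorem 3.** *Let $k$ be a positive integer and $0<d<k$. Then*
$$\sup_{K:\ d(K)=d}\ \ \inf_{w:\ |\mathcal C|\le k}\operatorname{bias}(w)=\Big(\frac d{2k-d}\Big)^k .$$
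*The value is the same for real and for Hermitian matrices, and determinantal ensembles achieve the upper bound.*

With $t=k-d$, this value equals $\exp(-2k\operatorname{artanh}(t/k))$. It is at most $\mathrm e^{-2t}$, and tends to $\mathrm e^{-2t}$ as $k\to\infty$ with $t$ fixed.

We reduce the upper bound to the polynomial problem behind the conjugate gradient method. Placing the roots at the $k$ largest eigenvalues, as in [Win80], would give $(d/k)^k\approx\mathrm e^{-t}$. The reduction to $k+1$ eigenvalues used below goes back to Greenbaum [Gre79], and tridiagonal hard instances are standard in optimization [Nes04]. The exact value comes from the next lemma. The sum of hyperbolic tangents in its proof is also known as the magnitude of a finite subset of the line [LW13].

**Lemma 5.** *Let $M\succeq\mathbb I$ be a real tridiagonal matrix indexed by $0,\dots,k$, and let $\Gamma=M^{-1}$. If $\operatorname{Tr}\Gamma\ge k+1-d$ with $0<d<k$, then*
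$$\frac{|\Gamma_{0k}|}{\sqrt{\Gamma_{00}\Gamma_{kk}}}\le\Big(\frac d{2k-d}\Big)^k .$$

*Proof.* Let $D$ be the diagonal part of $\Gamma$, and put $R=D^{-1/2}\Gamma D^{-1/2}$. Then $R^{-1}=D^{1/2}MD^{1/2}\succeq D$. Since $R^{-1}$ is tridiagonal, $R$ is the covariance of a Gaussian Markov chain with unit variances. If $\rho_1,\dots,\rho_k$ are its successive correlations, then
$$R_{0k}=\prod_{i=1}^k\rho_i,\qquad \mathbf x^\top R^{-1}\mathbf x=x_0^2+\sum_{i=1}^k\frac{(x_i-\rho_ix_{i-1})^2}{1-\rho_i^2}.$$
We may assume that $R_{0k}\neq0$. Write $|\rho_i|=\mathrm e^{-\theta_i}$, and let $\bar\theta$ be the mean of the $\theta_i$. Choose $x_i=\pm1$ with $\rho_ix_{i-1}x_i=|\rho_i|$. By concavity of $\tanh$ on $[0,\infty)$,
$$k+1-d\le\mathbf x^\top D\mathbf x\le\mathbf x^\top R^{-1}\mathbf x=1+\sum_{i=1}^k\tanh\frac{\theta_i}2\le1+k\tanh\frac{\bar\theta}2 .$$
This rearranges to $\mathrm e^{-\bar\theta}\le d/(2k-d)$. Since $|R_{0k}|=\mathrm e^{-k\bar\theta}$, the lemma follows. ∎

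*Proof of Theorem 3.* Let $\varepsilon_*=(d/(2k-d))^k$. We begin with the upper bound. The identity
$$e_{j-1}(\boldsymbol\lambda_{\hat\ell})=\sum_{i=0}^{j-1}(-\lambda_\ell)^ie_{j-1-i}(\boldsymbol\lambda)$$
shows that (3) is a polynomial in $K$ of degree exactly $j-1$, for $1\le j\le n$. So, for every real polynomial $g$ of degree less than $\min(k,n)$, some determinantal ensemble with sizes at most $k$ has $A(w)=g(K)$. The weight of the empty set is chosen to make the total equal to one.

It therefore suffices to find a polynomial $Q$ of degree at most $\min(k,n)$, with $Q(0)=1$ and $|Q|\le\varepsilon_*$ on the spectrum of $K+\mathbb I$. We then define $g$ by $Q(\mu)=1-\mu g(\mu-1)$. If there are at most $k$ distinct eigenvalues, take them as the roots of $Q$.

Otherwise, let $\mathcal Q$ be the affine space of real polynomials of degree at most $k$ with $Q(0)=1$. It has dimension $k$, and each eigenvalue imposes a convex constraint. By Helly's theorem, it is enough to treat any $k+1$ distinct eigenvalues $\mu_0,\dots,\mu_k$ of $K+\mathbb I$. These satisfy $\mu_i\ge1$ and $\sum_i1/\mu_i\ge k+1-d$.

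Let $L_i$ be their Lagrange polynomials, and put $\Lambda=\sum_i|L_i(0)|$ and $\pi_i=|L_i(0)|/\Lambda>0$. The polynomial taking the values $\operatorname{sign}(L_i(0))/\Lambda$ at the $\mu_i$ belongs to $\mathcal Q$. So we only need $1/\Lambda\le\varepsilon_*$. For every $Q\in\mathcal Q$, the identity $1=\sum_iL_i(0)Q(\mu_i)$ and the Cauchy–Schwarz inequality give
$$\Lambda^{-2}\le\sum_i\pi_iQ(\mu_i)^2. \tag{10}$$

Apply the Lanczos process to $\operatorname{diag}(\mu_i)$, starting from the unit vector proportional to $(\sqrt{\pi_i\mu_i})_i$. This vector is cyclic, so we obtain an orthogonally similar tridiagonal matrix $M$ with nonzero subdiagonal entries. Let $\Gamma=M^{-1}$ and $\|\mathbf x\|_\Gamma^2=\mathbf x^\top\Gamma\mathbf x$, and let $\boldsymbol\delta_0,\dots,\boldsymbol\delta_k$ be the standard basis. The right side of (10) equals $\|Q(M)\boldsymbol\delta_0\|_\Gamma^2/\Gamma_{00}$.

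As $Q$ ranges over $\mathcal Q$, the vector $Q(M)\boldsymbol\delta_0$ ranges over the hyperplane
$$\boldsymbol\delta_0+M\operatorname{span}(\boldsymbol\delta_0,\dots,\boldsymbol\delta_{k-1}).$$
Its normal in the $\Gamma$ inner product is $\boldsymbol\delta_k$, so its squared distance from the origin is $\Gamma_{0k}^2/\Gamma_{kk}$. Minimizing (10) over $Q$ and applying Lemma 5 gives $1/\Lambda\le\varepsilon_*$.

For the lower bound, let $0<d'<d$, $\rho=d'/(2k-d')$ and $R=(\rho^{|i-j|})_{i,j=0}^k$. The matrix $R^{-1}$ is tridiagonal with negative subdiagonal entries. Its row sums are $1/(1+\rho)$ in the first and last rows, and $(1-\rho)/(1+\rho)$ in the others. Let $D$ be the diagonal matrix of these sums. Then $\operatorname{Tr}D=k+1-d'$. Moreover, $R^{-1}-D$ is the Laplacian of a weighted path, so $R^{-1}\succeq D$. Hence
$$K=\frac{k+1-d'}{k+1-d}\,D^{-1/2}R^{-1}D^{-1/2}-\mathbb I$$
is real, tridiagonal and positive definite. It has $\operatorname{Tr}G=k+1-d$, so $d(K)=d$.

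By (1), every ensemble with sizes at most $k$ has $A(w)_{0k}=0$. By (2), its bias is at least $G_{0k}/\sqrt{G_{00}G_{kk}}=\rho^k$. Letting $d'\uparrow d$ completes the proof. ∎

A signed ensemble can be run by drawing $\mathcal C$ with probability proportional to $|w_{\mathcal C}|$ and multiplying the interpolator by $\operatorname{sign}(w_{\mathcal C})\|w\|_1$. Theorem 3 does not control $\|w\|_1$. However, a vanishing amount of negative weight already beats the rate of Theorem 2 by any fixed power of $t$.

**Proposition 1.** *For every $r\ge1$, every $t\ge t_0(r)$ and every $K$, there is a determinantal ensemble with sizes at most $d+t$ such that*
$$\|w\|_1-1\lesssim_rt^{-3/8},\qquad \operatorname{bias}(w)\lesssim_rt^{-3(r+1)/8}.$$

*Proof.* If $V\le t^{3/2}$, use Lemma 1. Otherwise we use Richardson extrapolation in the size, as [LS26] do for sketches. Let $h=\lceil V^{3/4}\rceil$, and let $L_0,\dots,L_r$ be the Lagrange polynomials of the nodes $0,\dots,r$. Give the size $\lfloor d\rfloor-ih$ the weight
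$$\mathbb E\,L_i\Big(\frac{\lfloor d\rfloor-N}h\Big)=L_i(0)+O_r(V^{-1/4}).$$
Since $L_0(0)=1$ and $L_i(0)=0$ for $i\ge1$, the first bound follows. These weights reproduce the moments of $N$ of orders $0,\dots,r$, and $rh+1\le\gamma V$ for $t\ge t_0(r)$. Lemma 2 therefore gives bias $\lesssim_rV^{-(r+1)/4}$. ∎

**Remark 3 (Remaining case).** We have not determined the minimax bias for real kernels and arbitrary samplers under the one-sided constraint $|\mathcal C|\le k=d+t$. Theorems 2 and 3 place it between $(d/(2k-d))^k$ and $O(t^{-3})$. For $d\ge20t^2$, any improvement of the upper rate must use distributions other than mixtures of kDPPs.
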